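# Weighted least squares matrix approximations with spectral constraints: the weights without spurious local minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu and Driessel showed that, for simple spectra, the Frobenius distance from a real symmetric matrix to the symmetric matrices with prescribed eigenvalues has no local minimizer other than the global one. This paper determines all nonnegative entrywise weights for which local minimizers are global for every real symmetric target and every spectrum. The same weights are characterized by the absence of nonoptimal second-order stationary points, and by convergence of the projected gradient flow to a global minimizer from almost every initial value. For matrix completion, the condition is that the prescribed entries form principal blocks and full off-diagonal blocks on disjoint index sets. General inner products are also classified, as are completion patterns for singular-value constraints on orbits of $SO(m)\times SO(n)$.

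**Key words.** weighted least squares, projected gradient, spectral constraints, matrix completion, local minimizers

**AMS subject classifications.** 65F18, 15A83, 90C26

## 1. Introduction

Write $S(n)$ for the real symmetric $n\times n$ matrices, with the Frobenius inner product. For $\Lambda\in S(n)$ put
$$M(\Lambda):=\{Q^T\Lambda Q\mid Q\in O(n)\}.$$
A *weight matrix* is a matrix $W\in S(n)$ with nonnegative entries. It defines the seminorm $\|Y\|_W^2:=\sum_{i,j}w_{ij}y_{ij}^2$.

**Problem 1.** Given $\Lambda,\hat A\in S(n)$, minimize over $X\in M(\Lambda)$ the function
$$F(X):=\tfrac12\|X-\hat A\|_W^2. \tag{1}$$

Three special cases illustrate the role of the weights.

**Problem A.** Approximate a matrix whose entries have unequal reliability by one with prescribed eigenvalues. Here all weights are positive.

**Problem B.** Complete a partially specified matrix, in the least squares sense, to one with prescribed eigenvalues. Here all weights are $0$ or $1$.

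**Problem C.** Find a matrix with prescribed eigenvalues whose first column is closest to a given vector. Here $W$ vanishes outside its first row and column.

We call $W$ *benign* if, for all $\Lambda$ and $\hat A$, every local minimizer in Problem 1 is global. Chu and Driessel [8, Theorem 4.1] treated constant weights and simple spectra. For that objective see also Brockett [5] and, for arbitrary multiplicities, [9]. Massey, Rios and Stojanoff [17] proved the corresponding result for Hermitian matrices and every strictly convex unitarily invariant norm. These results depend on invariance of the norm, which weights generally destroy.

A gradient flow for Problem B was proposed by Chu, Diele and Sgura [7]. Sufficient conditions for exact convex relaxations of linear inverse eigenvalue problems are given in [6]. In low-rank approximation, weights are known to create local minimizers [20]. We know of no earlier determination of the benign weights.

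To describe them, regard $W$ as a graph on $\{1,\dots,n\}$. Distinct vertices are adjacent, $i\sim j$, if $w_{ij}>0$, and $i$ is *looped* if $w_{ii}>0$. Our main result, Theorem 4.7, is that **$W$ is benign if and only if it has one of the following types**, up to renumbering the vertices.

* **Type I.** Each connected component is one of the following, with constants that may differ between components:
  * (a) a complete graph with all loops, having one constant weight on its edges and loops;
  * (b) a complete bipartite graph without loops, having constant weight, or an isolated unlooped vertex;
  * (c) a star without loops, having arbitrary positive weights.
* **Type II.** Here $n\ge3$, $W$ vanishes outside its first row and column, and $0<w_{12}=\dots=w_{1n}\le w_{11}/2$.
* **Type III.** Here $n=2$ and $2w_{12}=w_{11}+w_{22}$.

For these weights every second-order stationary point is a global minimizer, without any assumption on multiplicities. For all other weights there are data for which the projected gradient flow fails on an open set of initial values.

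When only components (a) and (b) occur, $F$ is the squared norm of a shifted gradient map in the sense of moment map theory. The absence of spurious local minimizers then reflects the uniqueness of the open stratum in that theory [12], [19], [10], [4], and we do not claim this mechanism as new. We give a direct proof using flags, in the manner of Hersch and Zwahlen [11] and Berenstein and Sjamaar [3], because we need a second-order statement and an optimality test that survives a change of weights. The main contributions are the families I(c) and II and the proof that the list is complete. The latter borrows the two-piece property of Banchoff [2] and the top-set argument of Kuiper [13].

Section 2 collects the optimality conditions and some consequences of benignity. Sufficiency is proved in §3 and necessity in §4. We return to Problems A, B and C in §5. General inner products and singular-value constraints are treated in §6.

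## 2. Preliminaries

An entry $(i,j)$ is *observed* if $w_{ij}>0$. Let $V\subset S(n)$ consist of the matrices supported on observed entries, and let $\pi$ be the orthogonal projection onto $V$. We write $A:=\pi\hat A$, $E_{ij}:=e_ie_j^T$ and $[Y,Z]:=YZ-ZY$. The principal block of $Y$ on a component $C$ is $Y_C$.

The residual at $X$ is the entrywise product $R:=W\circ(X-A)\in V$. It satisfies
$$F(\tilde X)-F(X)=\langle R,\tilde X-X\rangle+\tfrac12\|\tilde X-X\|_W^2. \tag{2}$$
For skew-symmetric $K$, the first derivative of $F(e^{-tK}Xe^{tK})$ at $t=0$ is $-\langle[R,X],K\rangle$. The second derivative is
$$\operatorname{Hess}(K):=\|[X,K]\|_W^2-\langle[R,K],[X,K]\rangle. \tag{3}$$
Thus $X$ is *stationary* if $[R,X]=0$. It is *second-order stationary* if also $\operatorname{Hess}(K)\ge0$ for all skew-symmetric $K$. As in [8], steepest descent on $O(n)$ is $\dot Q=Q[R,X]$, and it induces the flow
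$$\dot X=[X,[R,X]]. \tag{4}$$

Let $\mathcal N\subset S(n)$ be compact. A function on $\mathcal N$ is *admissible* if it agrees there with
$$c\|X\|_W^2+\langle B,X\rangle+c',\qquad c>0,\quad B\in V.$$
Such a function depends only on $\pi X$. Up to a positive factor and an additive constant, it has the form (1).

We call $\mathcal N$ *ball-connected* if $\pi\{X\in\mathcal N\mid f(X)\le\tau\}$ is connected or empty for every admissible $f$ and every $\tau$. In that case, **the values of an observed entry on any such sublevel set form an interval**.

**Lemma 2.1.** *If all local minimizers of all admissible functions on $\mathcal N$ are global, then $\mathcal N$ is ball-connected.*

*Proof.* Suppose $\pi\{f\le\tau\}$ is the disjoint union of nonempty compact sets $T_1,T_2$. Let $X_i$ minimize $f$ on $\mathcal N\cap\pi^{-1}T_i$, numbered so that $f(X_1)\le f(X_2)$. Fix $0<\eta<\operatorname{dist}(T_1,T_2)$ and put
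$$\mathcal U:=\{X\in\mathcal N\mid\operatorname{dist}(\pi X,T_2)\le\eta\}.$$
We have $f\ge f(X_2)$ on $\mathcal U$, and $f>\tau\geq f(X_2)$ on the compact subset where the distance equals $\eta$. For small $\varepsilon>0$, the admissible function $f_\varepsilon:=f+\varepsilon\|X-X_1\|_W^2$ therefore attains its minimum over $\mathcal U$ off that subset. This gives a local minimizer on $\mathcal N$. Its value exceeds $f(X_2)\ge f_\varepsilon(X_1)$, a contradiction. ∎

**Lemma 2.2.** *If $\mathcal N$ is ball-connected and $B\in V$, then the set of maximizers of $\langle B,X\rangle$ on $\mathcal N$ is ball-connected.*

*Proof.* Let $b$ be the maximum. The sets
$$\pi\{X\in\mathcal N\mid f(X)+k(b-\langle B,X\rangle)\le\tau\},\qquad k=1,2,\dots,$$
are nested, compact and connected. Their intersection is the projected sublevel set in question. ∎

Say that $W$ has *property* (C) if every $M(\Lambda)$ is ball-connected. Benign weights have this property.

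*Property* (C) *is preserved when a looped vertex is deleted.* Indeed, suppose $n$ is looped. Apply Lemma 2.2 with $B=E_{nn}$ and $\Lambda=\Lambda'\oplus t$, where $t$ exceeds the eigenvalues of $\Lambda'$. The maximizers are the matrices $X'\oplus t$ with $X'\in M(\Lambda')$.

Let $M_1:=\{xx^T\mid |x|=1\}$.

**Lemma 2.3.** *Let $M_1$ be ball-connected. Suppose the eigenspace of the largest eigenvalue of some $B\in V$ has an orthonormal basis $u,v$. Put*
$$Y_1:=uu^T-vv^T,\qquad Y_2:=uv^T+vu^T.$$
*If $\pi Y_1,\pi Y_2$ are linearly independent, then $\|Y_1\cos\phi+Y_2\sin\phi\|_W$ does not depend on $\phi$.*

*Proof.* The maximizers of $\langle B,X\rangle$ are $\frac12(uu^T+vv^T+Y_1\cos\phi+Y_2\sin\phi)$. They project to a nondegenerate ellipse. Unless this is a circle for $\|\cdot\|_W$, exactly two of its points are nearest to its center, contrary to Lemma 2.2. ∎

Suppose in addition that $u,v$ have disjoint supports, and put $p:=(u_i^2)$ and $q:=(v_i^2)$. Then $Y_1,Y_2$ have disjoint supports, and comparing their norms gives
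$$p^TWp>0,\quad p^TWq>0\quad\Longrightarrow\quad(p-q)^TW(p-q)=0. \tag{5}$$

## 3. Sufficiency

We begin with weights whose components all have form I(a) or I(b). On a component of form (b), let $J$ be the diagonal matrix equal to $1$ on one side and $-1$ on the other.

Let $\mathfrak g$ consist of the real matrices $N$ that are block diagonal with respect to the components and satisfy $N_C^TJ+JN_C=0$ on each component of form (b). This is a Lie algebra, closed under transposition, whose symmetric elements form $V$. For skew-symmetric $K\in\mathfrak g$, conjugation by $e^K$ preserves $\|\cdot\|_W$.

Let $G$ be the corresponding complex group. It consists of the invertible block diagonal matrices $g$ with $g_C^TJg_C=J$ and $\det g_C=1$ on components of form (b).

At a stationary point,
$$[R,A]=0. \tag{6}$$
Indeed, invariance of the seminorm gives $0=\langle R,[X-A,K]\rangle=\langle[R,A],K\rangle$ for skew-symmetric $K\in\mathfrak g$, and we may take $K=[R,A]$.

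Put $\mathfrak h:=\mathbb R^{n\times n}$ and $H:=GL(n,\mathbb C)$; another choice will be made in §6. For symmetric $Z\in\mathfrak h$, the operator $\operatorname{ad}Z=[Z,\cdot]$ is self-adjoint on $\mathfrak h$. Let $\mathfrak p(Z)$ be the sum of its eigenspaces with nonnegative eigenvalues. Our optimality test is
$$\big(\mathfrak g\cap\mathfrak p(-A)\big)+\mathfrak p(R)+\mathfrak p(X)=\mathfrak h. \tag{7}$$

**Lemma 3.1.** *If all components have form* I(a) *or* I(b), *every second-order stationary point satisfies* (7).

*Proof.* The matrix $R$ lies in $\mathfrak g$ and commutes with $A$ and $X$. Hence the three subspaces in (7) are invariant under $\operatorname{ad}R$. If (7) fails, the orthogonal complement of their sum contains an eigenvector $N$ of $\operatorname{ad}R$. Since $N\perp\mathfrak p(R)$, we have $[R,N]=-\rho N$ with $\rho>0$. The orthogonal projection $N'$ of $N$ onto $\mathfrak g$ also satisfies $[R,N']=-\rho N'$.

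The other two orthogonality relations place $N$ in the negative spectral subspace of $\operatorname{ad}X$, and $N'$ in the positive spectral subspace of $\operatorname{ad}A$ on $\mathfrak g$. Both operators commute with $\operatorname{ad}R$. So there are $L\in\mathfrak h$ and $L'\in\mathfrak g$, both in the $(-\rho)$-eigenspace of $\operatorname{ad}R$, with
$$[X,L]=N,\quad\langle L,N\rangle<0,\qquad[A,L']=N',\quad\langle L',N'\rangle\ge0.$$
Put $K:=L-L^T$ and $K':=L'-L'^T$. Then
$$[X,K]=N+N^T,\qquad[R,K]=-\rho(L+L^T).$$
Also $L\perp N^T$, since these matrices belong to different eigenspaces of $\operatorname{ad}R$. The same identities hold for $A,K',L',N'$.

Consider the curve $X(t):=e^{tK'}e^{-tK}Xe^{tK}e^{-tK'}$. By invariance, $F(X(t))=\frac12\|Z(t)\|_W^2$, where
$$Z(t):=e^{-tK}Xe^{tK}-e^{-tK'}Ae^{tK'}.$$
The matrix $\dot Z(0)=(N-N')+(N-N')^T$ is orthogonal to $V$, so its seminorm vanishes. Consequently
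$$\begin{aligned}
\frac{d^2}{dt^2}F(X(t))\Big|_{t=0}
&=-\langle[R,K],[X,K]\rangle+\langle[R,K'],[A,K']\rangle\\
&=2\rho\big(\langle L,N\rangle-\langle L',N'\rangle\big)<0.
\end{aligned}$$
At a stationary point this derivative depends only on the initial velocity, and so equals $\operatorname{Hess}(K-K')$. This is a contradiction. ∎

**Lemma 3.2.** *If all components have form* I(a) *or* I(b), *every stationary point satisfying* (7) *is a global minimizer.*

*Proof.* For Hermitian $Z$, let $\mathcal E_t(Z)\subset\mathbb C^n$ be its spectral subspace for $[t,\infty)$. For invertible $g$, define the Hermitian matrix $g\star Z$ by
$$\mathcal E_t(g\star Z)=g\,\mathcal E_t(Z)\quad\text{for all }t.$$
This group action is continuous in $g$ and preserves eigenvalues. For unitary $g$ it is conjugation. We need two of its properties.

First, if $Y$ and $Z$ commute, then
$$\operatorname{tr}\big((g\star Y)(g\star Z)\big)\ge\operatorname{tr}(YZ). \tag{8}$$
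To see this, add multiples of $I$ to make $Y,Z$ positive definite, which changes both sides equally. Each matrix is then the integral over $t>0$ of the orthogonal projections onto its spaces $\mathcal E_t$. The trace of a product of two orthogonal projections is at least the dimension of the intersection of their ranges, with equality if they commute. Since $g$ preserves these dimensions, (8) follows.

Second, if $g\in G$, then $S:=g\star R$ is block diagonal and
$$\|S_C\|=\|R_C\|\ \text{ for all }C,\qquad\operatorname{Re}S\in V. \tag{9}$$
Only the last assertion, on a component of form (b), needs proof. On that component put $Z^\sharp:=-J\bar ZJ$. The space $\mathcal E_t(Z^\sharp)$ is the annihilator, for the bilinear form $x^TJy$, of the spectral subspace of $Z$ for $(-t,\infty)$. Since $g_C$ preserves this form, its action commutes with $\sharp$. Thus $R_C^\sharp=R_C$ implies $S_C^\sharp=S_C$. Hence $\operatorname{Re}S_C$ anticommutes with $J$, as required.

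Let $P(Z)$ be the stabilizer of $Z$ in $H$. For real symmetric $Z\in\mathfrak h$, it is an algebraic group whose Lie algebra is the complexification of $\mathfrak p(Z)$. By (7), the multiplication map
$$\big(G\cap P(-A)\big)\times P(R)\times P(X)\longrightarrow H$$
has surjective differential at the identity. Since $H$ is irreducible, Chevalley's theorem shows that the image contains a nonempty Zariski open set. Such a set is dense in the usual topology [18, Chapter 2].

For $h=g_1g_2g_3$ in this image, put $S:=g_1\star R$. Then
$$S=(g_1g_2)\star R,\qquad h\star X=(g_1g_2)\star X,\qquad -A=g_1\star(-A).$$
Using (6) and applying (8) twice, we obtain
$$\operatorname{tr}\big(S(h\star X-A)\big)\ge\langle R,X-A\rangle=\|X-A\|_W^2.$$

Given a feasible $\tilde X=QXQ^T$, let $h$ tend to $Q$ through the image. A subsequence of the matrices $S$ converges, and its limit satisfies (9). Let $w_C$ be the weight on $C$, and sum over components with observed entries. The Cauchy–Schwarz inequality gives
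$$\begin{aligned}
\|X-A\|_W^2\le\langle\operatorname{Re}S,\tilde X-A\rangle
&\le\Big(\sum_C\frac{\|R_C\|^2}{w_C}\Big)^{1/2}\|\tilde X-A\|_W\\
&=\|X-A\|_W\,\|\tilde X-A\|_W.
\end{aligned}$$
Hence $F(X)\le F(\tilde X)$. ∎

We now treat the three types. In each case let $X$ be second-order stationary.

**Type I.** Obtain $W^+$ and $W^-$ by replacing the weights on each star by their maximum and minimum, respectively. Define $A^\pm\in V$ by $W^\pm\circ(X-A^\pm)=R$, and let $F^\pm$ be the associated objectives. By (3), $X$ is second-order stationary for $F^+$. Thus (7) holds with $A^+$.

We claim that each block of $A^-$ is a positive multiple of the corresponding block of $A^+$. The blocks are equal except possibly on a star $C$ with $R_C\ne0$. There
$$R_C=\rho(eu^T+ue^T),\qquad\rho>0,$$
where $e$ is the coordinate vector of the center and $u$ is a unit vector supported on the leaves.

Since $R$ is block diagonal, $X_C$ commutes with $R_C$. The eigenvalues $\pm\rho$ of $R_C$ are simple. So $X_C$ preserves $\operatorname{span}(e,u)$ and acts there as $\alpha I+\kappa R_C$ for some $\alpha,\kappa$. In particular $(\pi X)_C=\kappa R_C$.

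For $K:=eu^T-ue^T$, the only possibly nonzero diagonal block of $[X,K]$ is
$$\kappa[R_C,K]=2\kappa\rho(uu^T-ee^T).$$
Its observed entries vanish. Hence $\operatorname{Hess}(K)=-\kappa\|[R,K]\|^2$, and $\kappa\le0$. If $w^\pm$ are the new weights on $C$, then $A_C^\pm=(\kappa-1/w^\pm)R_C$. Both coefficients are negative, which proves the claim.

Since $\mathfrak g$ is the direct sum of its blocks, the claim gives $\mathfrak g\cap\mathfrak p(-A^-)=\mathfrak g\cap\mathfrak p(-A^+)$. By Lemma 3.2, $X$ minimizes $F^-$. For every feasible $\tilde X$, (2) now yields
$$F(\tilde X)-F(X)\ge F^-(\tilde X)-F^-(X)\ge0.$$

**Type II.** Normalize $w_{12}=\frac12$ and write $e:=e_1$. Then $w_{11}\ge1$ and
$$\|Y\|_W^2=|Ye|^2+(w_{11}-1)y_{11}^2.$$
Write $R=\frac12(er^T+re^T)$. We may assume that $r\ne0$ and that $X$ is not scalar. It suffices to find real $\alpha,\beta$ and $\nu\le\frac12$ such that the polynomial $\psi(t):=(t-\alpha)(t-\beta)$ satisfies
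$$\psi(X)e=0,\qquad r=\nu\big(2Xe-(\alpha+\beta)e\big),\qquad\nu\psi\ge0\ \text{ on the spectrum of }X. \tag{10}$$
Indeed, (2) and (10) give
$$F(\tilde X)-F(X)\ge\nu e^T\psi(\tilde X)e+(\tfrac12-\nu)|(\tilde X-X)e|^2\ge0.$$

Suppose first that $r=\gamma e$. Stationarity gives $Xe=\alpha e$ for some $\alpha$. Put $\beta:=\alpha-2\gamma$ and $\nu:=\frac12$. For a unit eigenvector $q\perp e$ of $X$ with eigenvalue $\lambda$, (3) gives $\operatorname{Hess}(eq^T-qe^T)=\psi(\lambda)$. So (10) holds.

Otherwise there are orthonormal $u,v$ and positive $c,s,\gamma$ with
$$e=cu+sv,\qquad r=\gamma(cu-sv).$$
Then $R=\gamma(c^2uu^T-s^2vv^T)$, so $Xu=\alpha u$ and $Xv=\beta v$ for some $\alpha,\beta$. Let $q\perp u,v$ be a unit eigenvector of $X$ with eigenvalue $\lambda$; one exists because $n\ge3$. Put $a:=\alpha-\lambda$, $b:=\beta-\lambda$ and $k:=\xi u/c+\eta v/s$. Then (3) becomes
$$\operatorname{Hess}(kq^T-qk^T)=(a\xi+b\eta)^2-2\gamma(a\xi^2-b\eta^2). \tag{11}$$

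If $\alpha=\beta$, we can choose $\lambda\ne\alpha$, and (11) is indefinite. Thus $\alpha\ne\beta$, and $\nu:=\gamma/(\alpha-\beta)$ satisfies the equalities in (10). Taking $(\xi,\eta)=(1,-1)$ in (11) gives $\nu\le\frac12$. Taking $(\xi,\eta)=(b,-a)$ gives $\nu\psi(\lambda)\ge0$. This proves (10).

**Type III.** On traceless matrices, $\|Y\|_W^2=w_{12}\|Y\|^2$. So $F$ is the restriction of an affine function to $M(\Lambda)$, which is a circle or a point. Its second-order stationary points are global minimizers.

The three cases together establish the following result.

**Theorem 3.3.** *If $W$ has Type* I, II *or* III, *then for all $\Lambda,\hat A\in S(n)$ every second-order stationary point of Problem* 1 *is a global minimizer.*

*Remark.* For constant positive weights, (7) says that the commuting matrices $X$ and $\hat A$ have similarly ordered eigenvalues. This is the condition in [8, Theorem 4.1].

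*Remark.* If $\Lambda$ has two distinct eigenvalues, Type II reduces to minimizing a quadratic on a sphere, with a repeated smallest Hessian eigenvalue. That special case is covered by Martínez [16].

## 4. Necessity

In Lemmas 4.1–4.4 and 4.6, $W$ is assumed benign. We write
$$d_i:=w_{ii},\qquad\delta_{ij}:=d_i+d_j-2w_{ij}.$$

**Lemma 4.1.** *Let vertex $1$ be looped.*

1. *The weights $w_{1j}$ are equal for all unlooped $j$.*
2. *If $1$ has two unlooped neighbors, the graph is connected.*

*Proof.* Suppose $w_{12}>0$. Take
$$X=\operatorname{diag}(0,-1,t_3,\dots,t_n),\qquad\hat A=X-aE_{11},$$
where $t_j>0$ and $0<d_1a<w_{12}$. We first show that $X$ is a local minimizer on $M(X)$. A nearby feasible matrix $\tilde X=\begin{pmatrix}t&y^T\\y&Z\end{pmatrix}$ is singular, with $Z$ invertible. Thus $t=y^TZ^{-1}y$. Indexing $y$ by $2,\dots,n$, we get
$$F(\tilde X)-F(X)\ge d_1a\,y^TZ^{-1}y+w_{12}y_2^2.$$
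This quadratic form in $y$ is positive definite at $\tilde X=X$, and hence nearby.

For part 1, suppose $2,3$ are unlooped and $w_{13}<w_{12}$. Choose all $t_j=1$ and $w_{13}<d_1a<w_{12}$. Exchanging the second and third diagonal entries of $X$ leaves $F$ unchanged. A subsequent rotation in the $(1,3)$ plane, with squared sine $s$, gives the value
$$\tfrac12d_1(a-s)^2+w_{13}s(1-s).$$
For small $s>0$ this is less than $F(X)$, contradicting benignity.

For part 2, suppose $2,3$ are unlooped neighbors of $1$, and $4$ lies in another component. Take $t_3=3$, all other $t_j=1$, and $a<1$. Modify $X$ by setting its $(3,3)$ entry to $1$ and its block on $\{1,2,4\}$ to
$$\begin{pmatrix}-a&0&u\\0&1+a&v\\u&v&1\end{pmatrix},\qquad u^2=\frac{a(1-a)(3+a)}{1+2a},\quad v^2=\frac{(1+a)(4-a^2)}{1+2a}.$$
This block has characteristic polynomial $\lambda(\lambda+1)(\lambda-3)$, as one checks from the trace and the values at $-a$ and $1+a$. The new matrix is therefore feasible. It agrees with $\hat A$ on all observed entries, whereas $F(X)>0$. This is again a contradiction. ∎

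**Lemma 4.2.** *No triangle has two or more unlooped vertices.*

*Proof.* Let $1,2,3$ form a triangle with $d_2=d_3=0$. We display only the first three coordinates of vectors, the others being zero. For $c,s>0$ with $c^2+s^2=1$, put
$$u=(0,1,-1)/\sqrt2,\qquad v=(c,-s/\sqrt2,-s/\sqrt2),\qquad z=(\sqrt2s/c,1,1).$$
The top eigenspace of $B:=E_{11}+E_{22}+E_{33}-zz^T$ is spanned by $u,v$. In the notation of Lemma 2.3,
$$(Y_1)_{23}=-\tfrac12(1+s^2),\qquad(Y_2)_{23}=0,\qquad\|Y_2\|_W^2=c^2(w_{12}+w_{13}).$$
Thus $\pi Y_1,\pi Y_2$ are independent. If $1$ is looped, then $B\in V$ for every $c$. For small $c$ we have $\|Y_2\|_W<\|Y_1\|_W$, contradicting Lemma 2.3.

If $1$ is unlooped, take $c^2=2/3$, so that $z=(1,1,1)$ and $B\in V$. Permuting the three vertices leaves $B$ unchanged. Lemma 2.3 therefore shows that the pairwise sums of $w_{12},w_{13},w_{23}$ coincide. We may scale these equal weights to $1$.

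On $M_1$ consider
$$f(X):=\tfrac12\|X\|_W^2+x_{12}+x_{13}+x_{23}.$$
If $x_{12}=0$, at most one of these three entries is nonzero, so $f\ge-1/4$. The vectors $(1,1,-3)/\sqrt{11}$ and $(1,-3,1)/\sqrt{11}$ both give $f=-36/121<-1/4$, with opposite signs of $x_{12}$. This contradicts ball-connectedness. ∎

**Lemma 4.3.** *If $1\sim2\sim3\sim4$ are distinct unlooped vertices, then $w_{12}=w_{23}=w_{34}=w_{14}$ and $w_{13}=w_{24}=0$.*

*Proof.* Apply (5) with $B=E_{12}+E_{21}+E_{34}+E_{43}$, $u=(e_1+e_2)/\sqrt2$ and $v=(e_3+e_4)/\sqrt2$. This gives
$$w_{12}+w_{34}=w_{13}+w_{14}+w_{23}+w_{24}. \tag{12}$$
Fix $\tau\ge\max(w_{12},w_{34})$, and on $M_1$ put
$$f(X):=\tfrac12\|X\|_W^2-(2\tau+\tfrac12w_{12})x_{12}-(2\tau+\tfrac12w_{34})x_{34}.$$
By (12), $f(xx^T)=-\tau$ for all $x=\sqrt s\,u+\sqrt{1-s}\,v$ with $0\le s\le1$.

For any unit vector with $x_3=0$, we have $x_{12}\le\frac12$ and hence
$$f\ge w_{12}x_{12}^2-(2\tau+\tfrac12w_{12})x_{12}\ge-\tau.$$
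The same bound holds if $x_2=0$. Moreover, changing the signs of $x_3,x_4$ preserves $f$ and reverses $x_{23}$. If $\min f<-\tau$, the observed entry $x_{23}$ would therefore take both signs on the minimizers without vanishing there. So $\min f=-\tau$, and all the vectors $\sqrt s\,u+\sqrt{1-s}\,v$ give minimizers.

For $0<s<1$, vary the squares of their first four coordinates in the direction $(1,-1,-1,1)$. The derivative of $f$ must vanish, which gives
$$(1-2s)(w_{13}-w_{24})+(w_{14}-w_{23})=0.$$
Hence $w_{14}=w_{23}>0$. The same argument now applies to the path $1\sim4\sim3\sim2$. It gives $w_{12}=w_{34}$ and
$$w_{14}+w_{23}=w_{12}+w_{34}+w_{13}+w_{24}.$$
Comparison with (12) finishes the proof. ∎

These lemmas determine the components without loops. Choose an edge $ij$ in such a component. By Lemma 4.2, the neighborhoods of $i$ and $j$ are disjoint and contain no internal edges. By Lemma 4.3, every path on four vertices closes to a cycle. Hence the two neighborhoods are completely joined to each other, and neither is adjacent to any further vertex.

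The component is thus complete bipartite. If both sides have at least two vertices, any two incident edges lie in a four-cycle, so all weights are equal. Therefore **each component without loops has form I(b) or I(c)**.

**Lemma 4.4.** *In a component $C$ containing a loop, each looped vertex is adjacent to all other vertices, and no two unlooped vertices are adjacent. If $C$ has at least two loops, then $\delta_{ij}=0$ for all $i,j\in C$.*

*Proof.* Let $i\sim j\sim k$ be distinct, with $i$ looped. If $j,k$ were both unlooped, Lemma 4.1 would give $i\sim k$, contrary to Lemma 4.2. So one of them is looped.

For $0<s<1$ put $v:=\sqrt s\,e_j+\sqrt{1-s}\,e_k$. Choose a nonzero $z\perp v$ supported on $\{j,k\}$, with entry $1$ at the unlooped vertex if there is one. Then $E_{ii}+E_{jj}+E_{kk}-zz^T$ belongs to $V$, and its top eigenspace is spanned by $e_i,v$. Equation (5) reads
$$s\delta_{ij}+(1-s)\delta_{ik}-s(1-s)\delta_{jk}=0.$$
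Since $s$ is arbitrary,
$$\delta_{ij}=\delta_{ik}=\delta_{jk}=0. \tag{13}$$
In particular $w_{ik}\ge d_i/2>0$. By connectedness, $i$ is adjacent to every other vertex of $C$. The first paragraph then excludes edges between unlooped vertices.

Now suppose $C$ has two loops. For two looped vertices, $\delta_{ij}=0$ follows from (5) with $B=E_{ii}+E_{jj}$. For a looped and an unlooped vertex it follows from (13), using a second loop. For two unlooped vertices, all terms of $\delta_{ij}$ vanish. ∎

**Lemma 4.5.** *Let $n\ge3$, and let $w_{ij}=(d_i+d_j)/2$ for all $i,j$, with at least two $d_i$ positive. If $W$ has property* (C), *then all $d_i$ are equal.*

*Proof.* Suppose not. If there are unlooped vertices, delete all but two of the looped ones. Otherwise retain three vertices whose $d_i$ are not all equal. After renumbering we reach one of two cases:
$$\text{(i)}\ \ n=3,\ d_1>d_2=d_3>0;\qquad\text{(ii)}\ \ d_1,d_2>d_3=\dots=d_n.$$
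In both, $\|X\|_W^2$ differs on $M(\Lambda)$ by a constant from $\sum_i(d_i-d_3)|Xe_i|^2$.

In case (i), $|Xe_1-e_2|^2$ is admissible. Take the spectrum $\{0,\pm\sqrt2\}$. If $Xe_1=e_2$, the determinant, trace and norm force $x_{33}=x_{22}=0$ and $x_{23}=\pm1$. Both matrices are feasible and $x_{23}$ is observed, contradicting (C).

In case (ii), put $c_i:=d_i-d_3$, choose $0<\theta<\min(c_1,c_2)$, and define
$$\phi_1(t):=c_1t(t-1)+\theta t,\qquad\phi_2(t):=c_2t(t+1)-\theta t.$$
Take $\Lambda=\operatorname{diag}(0,1,-1,2,\dots,2)$. The function $f(X):=\phi_1(X)_{11}+\phi_2(X)_{22}$ is admissible. Both polynomials vanish at $0$ and are at least $\theta$ at the other eigenvalues. Equality holds only at $1$ for $\phi_1$, and only at $-1$ for $\phi_2$.

Let $q,q_+,q_-$ be unit eigenvectors of $X$ for $0,1,-1$. Then
$$f(X)\ge\theta(2-q_1^2-q_2^2)\ge\theta.$$
If $f(X)=\theta$, then $q_1^2+q_2^2=1$, $e_1\in\operatorname{span}(q,q_+)$ and $e_2\in\operatorname{span}(q,q_-)$. Orthogonality of $e_1,e_2$ gives $q_1q_2=0$. Thus $x_{11}=1-q_1^2\in\{0,1\}$. Both values occur at minimizers, namely the diagonal matrices beginning with $(0,-1,1)$ and $(1,0,-1)$. This contradicts (C). ∎

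**Lemma 4.6.** *If the graph is disconnected, every component $C$ containing a loop has form* I(a).

*Proof.* By Lemma 4.4 it suffices to show that $d_i$ is constant on $C$. Suppose not. By Lemmas 4.1 and 4.4, $C$ has at most one unlooped vertex. Choose $1,2\in C$ with $d_1>d_2$, taking $2$ to be the unlooped vertex if there is one.

Choose a vertex $3\notin C$ as follows.

* If some vertex outside $C$ is unlooped, call it $3$. Lemma 4.1(1) then forces $d_2>0$, and Lemma 4.4 gives $\delta_{12}=0$.
* Otherwise choose any $3\notin C$ and delete all vertices except $1,2,3$. The deleted vertices are looped, so (C) persists. Here too $\delta_{12}=0$, as we see by deleting $3$ as well and applying Lemma 2.3 with $B=0$.

In both cases the numbers $\sigma_i:=\sqrt{d_i+d_3}$ satisfy $\sigma_1>\sigma_2>0$. Fix $0<\varepsilon<\sigma_2$. On $M_1$ write $p_i:=x_{ii}$ and put
$$h:=(\sigma_1p_1+\sigma_2p_2-\varepsilon)^2+(\sigma_1-\sigma_2)^2p_1p_2.$$
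Since $\delta_{12}=0$, the quadratic part of $h$ is
$$d_1p_1^2+2w_{12}p_1p_2+d_2p_2^2+d_3(p_1+p_2)^2.$$

In the first case, the admissible function $f:=\|X\|_W^2-2\varepsilon(\sigma_1p_1+\sigma_2p_2)+\varepsilon^2$ satisfies $f\ge h$, with equality for matrices supported on $\{1,2,3\}$. In the second case $f:=h$ is itself admissible, because $p_1,p_3$ are observed and $p_1+p_2+p_3=1$.

In either case $\min f=0$, and $p_1$ takes exactly the two values $0$ and $\varepsilon/\sigma_1$ on the minimizers. This contradicts (C). ∎

It remains to consider a connected graph with a loop. The case $n=1$ has Type I. For $n=2$, Lemma 2.3 with $B=0$ gives Type III. For $n\ge3$ with at least two loops, Lemmas 4.4 and 4.5 give form I(a).

Finally, let $n\ge3$ and let $1$ be the only looped vertex. By Lemmas 4.1 and 4.4, the graph is a star centered at $1$ with a common edge weight $w$. On $M_1$,
$$\|X\|_W^2-d_1x_{11}=(2w-d_1)x_{11}(1-x_{11}).$$
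If $2w>d_1$, the entry $x_{11}$ takes exactly the values $0$ and $1$ on the minimizers. Hence $2w\le d_1$, and $W$ has Type II.

We have reached the main theorem.

**Theorem 4.7.** *For a weight matrix $W\in S(n)$, the following are equivalent.*

1. *For all $\Lambda,\hat A\in S(n)$, every local minimizer of $F$ on $M(\Lambda)$ is global.*
2. *$W$ has Type* I, II *or* III.
3. *For all $\Lambda,\hat A\in S(n)$, every second-order stationary point is a global minimizer.*
4. *For all $\Lambda,\hat A\in S(n)$, the flow* (4) *converges to a global minimizer from almost every initial value in $M(\Lambda)$.*

*Proof.* We have just shown that 1 implies 2, and Theorem 3.3 shows that 2 implies 3.

Assume 3. The lifted flow is the gradient flow of an analytic function on the compact manifold $O(n)$, so every trajectory converges to a stationary point [15]. At a nonoptimal stationary point, the derivative of the time-one map has an eigenvalue greater than $1$. For a $C^1$ local diffeomorphism of a manifold, the points whose iterates converge to such fixed points form a null set [14, Theorem 2]. This gives 4, for the invariant measure on $M(\Lambda)$.

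Finally, Łojasiewicz's inequality implies that a local minimizer of an analytic function is Lyapunov stable for its gradient flow [1]. Near a nonglobal local minimizer there is therefore an open set of initial values for which $F$ stays bounded away from its minimum. Thus 4 implies 1. ∎

## 5. Applications

**Problem A.** If $n\ge3$ and all weights are positive, only form I(a) is possible. So the conclusion of [8, Theorem 4.1] fails, for suitable data, under every nonconstant positive weighting, however close to constant.

**Problem B.** No zero-one matrix has Type II, and those of Type III also have Type I. Theorem 4.7 therefore takes the following form.

**Corollary 5.1.** *Least squares completion of real symmetric matrices with prescribed eigenvalues has only global local minimizers, for all entries and spectra, if and only if the prescribed positions are a union of sets*
$$C\times C\qquad\text{and}\qquad(C'\times C'')\cup(C''\times C'),$$
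*with all the index sets pairwise disjoint. For these patterns, whenever an exact completion exists, the flow* (4) *converges to one from almost every initial value.*

Prescribing the diagonal, several disjoint principal blocks, or one off-diagonal block is thus benign. Prescribing all off-diagonal entries, as in the additive inverse eigenvalue problem, is not benign for $n\ge3$. Neither is prescribing the band $|i-j|\le k$ for $1\le k\le n-2$.

**Problem C.** Let $n\ge2$. The objective $\frac12|Xe_1-b|^2$ has $w_{11}=1$ and $w_{1j}=\frac12$ for $j>1$, so it is benign. The Frobenius distance to $\{Y\in S(n)\mid Ye_1=b\}$ has the same zeros, but it has $w_{1j}=1$ and is not benign.

For example, with the second objective, $\Lambda=E_{11}$ and $b=e_1/4$, we have
$$F=\tfrac12(x_{11}-\tfrac14)^2+x_{11}(1-x_{11}),\qquad0\le x_{11}\le1.$$
Both endpoints give local minimizers, with values $1/32$ and $9/32$.

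## 6. Extensions

We first replace $\|\cdot\|_W^2$ by an arbitrary positive definite quadratic form $q$ on $S(n)$, where $n\ge2$. If $q$ is a multiple of $\|\cdot\|^2$ on traceless matrices, then $q(X-\hat A)$ is affine on $M(\Lambda)$. It agrees there, up to a constant, with an unweighted objective (1). So its local minimizers are global.

Conversely, suppose local minimizers are always global. Lemmas 2.1–2.3 apply with $q$ and $V=S(n)$. Property (C) passes to the matrices supported on any subspace $U\subset\mathbb R^n$: in the deletion argument of §2, take $B$ to be the projection onto $U^\perp$. For $n=2$, Lemma 2.3 already shows that $q$ is a multiple of $\|\cdot\|^2$ on traceless matrices.

For $n=3$, apply Lemma 2.3 to every orthonormal pair $u,v$. The complex bilinear extension of $q$ vanishes at $(u+iv)(u+iv)^T=Y_1+iY_2$. So the quartic $q(zz^T)$ vanishes on the irreducible cone $z^Tz=0$, and
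$$q(xx^T)=|x|^2x^TD_1x\quad\text{for some }D_1\in S(3).$$
The quadratic forms on $S(3)$ vanishing at all $xx^T$ form a space of dimension $21-15=6$. They are therefore the forms $\operatorname{tr}(D_2\operatorname{adj}X)$ with $D_2\in S(3)$. With $D:=D_1+D_2$, the Cayley–Hamilton theorem gives
$$q(X)=\operatorname{tr}(DX^2)-\operatorname{tr}X\operatorname{tr}(D_2X)+\tfrac12\big((\operatorname{tr}X)^2-\|X\|^2\big)\operatorname{tr}D_2. \tag{14}$$

Diagonalize $D$ by an orthogonal change of basis, and add a multiple of $I$ to obtain positive diagonal entries $d_i$. On each $M(\Lambda)$, the form $q$ has the same admissible functions as the weights $(d_i+d_j)/2$. By Lemma 4.5, $D$ is scalar. Then (14) shows that $q$ is a multiple of $\|\cdot\|^2$ on traceless matrices.

For $n>3$, this applies on each three-dimensional subspace. The multiples have a common value $c$, since any two planes are joined by a chain in which consecutive planes lie in one three-dimensional subspace. In any orthonormal basis, the bilinear form of $q-c\|\cdot\|^2$ thus vanishes on all pairs $E_{11}-E_{jj}$, $E_{11}-E_{kk}$. Diagonalizing an arbitrary traceless matrix completes the proof of the next theorem.

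**Theorem 6.1.** *Let $q$ be a positive definite quadratic form on $S(n)$. All local minimizers of $q(X-\hat A)$ on $M(\Lambda)$ are global, for all $\Lambda,\hat A\in S(n)$, if and only if $q$ is a multiple of the squared Frobenius norm on traceless matrices.*

We turn to singular values.

**Problem 2.** Given real $m\times n$ matrices $\Sigma,\hat A,W$ with $w_{ij}\ge0$, minimize $\frac12\sum_{i,j}w_{ij}(x_{ij}-\hat a_{ij})^2$ on
$$M_+(\Sigma):=\{Q_1^T\Sigma Q_2\mid Q_1\in SO(m),\ Q_2\in SO(n)\}.$$

This is the set of all matrices with the singular values of $\Sigma$, unless $\Sigma$ is square and nonsingular. In that case the sign of the determinant is also fixed. The restriction is needed because each sign carries its own local minimizer, even with constant weights.

Replace each rectangular matrix $Y$, including $W$, by $\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$. The graph of $W$ is then bipartite, with rows and columns as its sides. Put $J_0:=\operatorname{diag}(I_m,-I_n)$ and take
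$$\mathfrak h:=\{N\text{ real}\mid N^TJ_0+J_0N=0\},\qquad H:=\{h\text{ complex}\mid h^TJ_0h=J_0,\ \det h=1\}.$$

Suppose all components have form I(b). Then $\mathfrak h$ contains $\mathfrak g$ and $X$, and is closed under brackets and transposition. Its skew-symmetric elements generate $SO(m)\times SO(n)$. The group $H$ is irreducible, has the complexification of $\mathfrak h$ as its Lie algebra, and contains both $G$ and $SO(m)\times SO(n)$. These are the only properties of $\mathfrak h$ and $H$ used in Lemmas 3.1 and 3.2. So every second-order stationary point of Problem 2 is global. Almost everywhere convergence of the gradient flow follows as in Theorem 4.7.

Conversely, suppose local minimizers are always global, and let $1\sim2\sim3\sim4$ be a path, so that $m,n\ge2$. Apply Lemma 2.1 with $\Sigma$ of rank one and norm $\frac12$. It shows that
$$\{zz^T\mid z=(x,y),\ |x|^2=|y|^2=\tfrac12\}$$
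is ball-connected, since this set has the same projection as the feasible set.

The proof of Lemma 4.3 stays within this set. Indeed, vertices $1,3$ lie on one side and $2,4$ on the other. The unit vectors in $\operatorname{span}(u,v)$ therefore satisfy the two norm conditions, and both the sign change and the variation $(1,-1,-1,1)$ preserve them. As in §4, every component must have form I(b) or I(c). This proves our last result.

**Theorem 6.2.** *If Problem* 2 *has only global local minimizers for all $\Sigma$ and $\hat A$, then the support of $W$ is a union of rectangles with pairwise disjoint row sets and pairwise disjoint column sets. Moreover, $W$ is constant on each rectangle having at least two rows and two columns.*

*Conversely, suppose the support is such a union and $W$ is constant on every rectangle. Then, for all $\Sigma$ and $\hat A$, every second-order stationary point is global, and the projected gradient flow converges to a global minimizer from almost every initial value.*

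*Remark.* Theorem 6.2 is a complete characterization for zero-one weights, and for positive weights when $m,n\ge2$. It does not decide the case of unequal weights on a rectangle contained in a single row or column.
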